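\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{counterexample}{Counterexample}

\newcommand{\var}{\mathit{Var}}
\newcommand{\rescn}{\mathrm{ResCn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}

\title{Random $k$-CNF formulae, $k\ge 3$, are minimal until\\
$O(\log n)$ clauses before they become unsatisfiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clauses of $k$ literals over $n$ variables are drawn independently and uniformly until their conjunction is unsatisfiable. For every fixed $k\ge3$, with probability tending to one, all clauses are superirredundant at every step except the last $O(\log n)$. Until then, the formula is the only minimal CNF formula of its Boolean function. The bound cannot be lowered to $o(\log n/\log\log n)$. For any number of clauses, even at the satisfiability threshold, a random formula is therefore with high probability either unsatisfiable or already minimal. The same method describes the consequences of the formula. With high probability, for every set of $w$ variables, fewer than $8w$ clauses entail all consequences over that set until $O(w\log(en/w))$ steps before the end.
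\end{abstract}

\section{Introduction}

Minimizing a CNF formula means replacing it by an equivalent one with as few literal occurrences as possible. Deciding whether a given size can be reached is $\Sigma_2^p$-complete~\cite{umans}. This is a statement about the worst case. It does not tell how much a typical formula can be shortened, or how its minimality could be proved.

Liberatore~\cite{super} introduced a tool for such proofs. A clause is superirredundant if the other clauses of the resolution closure do not entail it. No minimal equivalent formula can omit such a clause. The condition is only sufficient, and was designed for the formulae built in hardness reductions, which can be modified until they meet it. How much does it miss on formulae that were not built for it?

This article answers for the standard model of random formulae. Clauses of $k$ literals over $n$ variables are drawn independently and uniformly. The first $m$ form $F_m$, and $T$ is the least $m$ such that $F_m$ is unsatisfiable. At the beginning the clauses hardly interact. At step $T$, which is linear in $n$, the whole formula is equivalent to the empty clause. Somewhere in between it starts being compressible.

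Locating that point looks harder than locating $T$. Proving $F_m$ satisfiable takes one model. Proving it merely irredundant takes one assignment for each clause, and all of them must exist at once. For $k=3$, the known constructions of models stop well before $T$, and the limit of $T/n$ has not been determined.

The results below avoid constructing models by measuring time backwards from $T$. They hold for every fixed $k\ge3$, with constants that depend only on $k$. ``With high probability'' means with probability tending to one as $n$ grows.

\begin{itemize}
\item With high probability, for every $m\le T-C\ln n$ all clauses of $F_m$ are superirredundant. Each such $F_m$ is the only minimal formula of its function (Theorem~\ref{minimal}).

\item This is tight up to a factor of about $\ln\ln n$. If $1\le L=o(\ln n/\ln\ln n)$, then with high probability $F_{T-L}$ entails a literal and is not minimal (Theorem~\ref{tight}).

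\item With high probability, for every set $X$ of $w$ variables and every $m\le T-Cw\ln(en/w)$, fewer than $8w$ clauses of $F_m$ entail all its consequences over $X$ (Theorem~\ref{local}). At a fixed ratio $m/n$ below the satisfiability threshold, this covers all sets up to a constant fraction of the variables.

\item The last satisfiable formula $F_{T-1}$ entails at least $\varepsilon n$ literals with probability $1-O(\varepsilon^{k-1})-o(1)$ (Theorem~\ref{last}). By the first point, with high probability it entailed none $C\ln n$ steps earlier.
\end{itemize}

For any number of clauses fixed in advance, a single satisfiability test then minimizes a random formula with high probability. The result is the empty clause if the test fails and the formula itself otherwise (Corollary~\ref{fixed}). In the second case no other representation language helps either, apart from a few bits (Corollary~\ref{bits}).

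Parts of this picture have been observed before. Boufkhad and Roussel~\cite{boufkhad} found experimentally that random formulae tend to be irredundant as they grow. Schrag and Crawford~\cite{schrag} found that the transitions for implicates of fixed length appear to share the critical ratio of satisfiability. Monasson et al.~\cite{monasson} predicted by methods of statistical physics that the fraction of frozen variables jumps at the threshold when $k\ge3$. Rigorous results concern a related parameter, the spine, which is continuous for $k=2$~\cite{bollobas} and discontinuous for $k\ge3$~\cite{istrate}. Bounds on fractions do not give minimality, which a single entailed literal or redundant clause destroys.

The proof borrows three ideas. Small parts of a random formula mention many variables~\cite{szemeredi}, which allows closing a set of variables as done in proof complexity~\cite{alekhnovich}. Removing a variable turns its clauses into shorter random clauses, which is the step of the cavity method~\cite{mezard}. The effect of short random clauses can be compared with that of long ones, as done by Friedgut~\cite{friedgut}. What is added here is a system of inequalities that combines them into a bound exponentially small in the distance from $T$. An exponential bound is what allows treating all clauses and all sets of variables at once.

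That $T/n$ converges was proved for large $k$ by Ding, Sly and Sun~\cite{ding} and recently for all $k\ge3$ by Carenini~\cite{carenini}. An alternative proof~\cite{openai} goes through the concentration of the last satisfiable index, and suggested studying how a small change of the formula moves $T$. No priority is claimed for estimates on the average size of such a move. The convergence of $T/n$ is used below only to restate Theorem~\ref{local} in terms of ratios.

Section~\ref{sec-prel} fixes the notation. Section~\ref{sec-local} deals with the small parts of a random formula, and Section~\ref{sec-hidden} bounds the conflicts that no small part reveals. Section~\ref{sec-min} derives the results on consequences and minimality, and Section~\ref{sec-last} shows where they stop holding. Section~\ref{sec-concl} concludes. The proof of Theorem~\ref{tight} is in the appendix.

\section{Preliminaries}\label{sec-prel}

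\subsection{Formulae}

A formula is a set of clauses, and $\var(F)$ is the set of its variables. Its size is its number of literal occurrences. It is minimal if no equivalent CNF formula has smaller size. An assignment to some variables is identified with the set of literals it makes true, and each literal with a unit clause. An assignment satisfies a clause if it makes one of its literals true.

\subsection{Superirredundancy}

The resolution closure $\rescn(F)$ comprises the clauses of $F$ and those derived from them by resolution, tautologies excluded. A clause $c\in F$ is superirredundant if $\rescn(F)\setminus\{c\}\not\models c$.

\begin{property}[\cite{super}]\label{inall}
A superirredundant clause of $F$ belongs to all minimal formulae equivalent to $F$.
\end{property}

The same article proves clauses superirredundant by substituting values for the variables outside them. Only the simplest case of that method is needed.

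\begin{definition}
A clause $c$ of $F$ is free if some assignment to the variables not in $c$ satisfies all other clauses of $F$.
\end{definition}

For example, every clause of $\{a\vee b\vee x,\ \neg a\vee d\vee y,\ \neg b\vee\neg d\vee z\}$ is free. For the first, it suffices to make $y$ and $z$ true.

\begin{lemma}\label{free}
A free clause is superirredundant. If all clauses of $F$ are free, then $F$ is the only minimal formula equivalent to $F$.
\end{lemma}

\begin{proof}
Let $\alpha$ be an assignment that shows $c$ free. If $\alpha$ satisfies two clauses, it satisfies their resolvent. If it satisfies a clause that resolves with $c$, it satisfies the resolvent, because it does not assign the variable resolved upon. By induction, $\alpha$ satisfies $\rescn(F)\setminus\{c\}$. Since $\alpha$ can be extended to falsify $c$, this set does not entail $c$.

If all clauses are free, $F$ is satisfiable, and every minimal equivalent formula contains $F$ by Property~\ref{inall}. A further clause would make it larger than $F$.
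\end{proof}

\subsection{Random formulae}

The width $k\ge3$ is fixed and $n$ is assumed large. Constants depend only on $k$. A quantity is negligible, written $\negl$, if it is at most $e^{-\varepsilon n}$ for a constant $\varepsilon>0$.

A random clause is a uniformly chosen sequence of $k$ literals over $k$ distinct variables. The order only serves to refer to positions in the clause. The random clauses $c_1,c_2,\ldots$ are independent, $F_m$ is the list of the first $m$, and $T$ is the least $m$ such that $F_m$ is unsatisfiable. For $m\le0$ the formula $F_m$ is empty. A part of a formula is a sublist, and $|U|$ is the number of clauses of $U$. A clause drawn twice counts twice, and neither copy is free.

Let $A=2^{k+1}$ and $M=An$. Counting models gives
\begin{equation}\label{upper}
\Pr[T>m]\le 2^n(1-2^{-k})^m\le 2^ne^{-m/2^k}.
\end{equation}
The probability of $T>M/2$ is therefore negligible. In the other direction, $T>2n/3$ with high probability. Indeed, the first two literals of the clauses form a random 2-CNF formula, which is satisfiable with high probability at every fixed ratio below one~\cite{reed}. Finally, for every integer $D$,
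\begin{equation}\label{degree}
\Pr[\text{some variable is in at least $D$ clauses of $F_M$}]\le n\binom MD\Big(\frac kn\Big)^D\le n\frac{(kA)^D}{D!}.
\end{equation}

\section{Local consistency}\label{sec-local}

Some sets of literals contradict a formula for an evident reason. For example, they falsify one of its clauses. This section isolates the contradictions of this kind, those due to a small part of the formula.

\subsection{Dense parts}

A nonempty part $U$ is dense if $|\var(U)|\le(k-9/8)|U|$. The following standard estimate shows that small dense parts are unlikely.

\begin{lemma}\label{dense}
There is a constant $\varepsilon_0>0$ such that, with $r=\lfloor\varepsilon_0n/2\rfloor$:
\begin{enumerate}
\item for every $s\ge1$, the probability that $F_M$ has a dense part $U$ with $s\le|U|\le2r$ is at most $2^{1-s}$;
\item with high probability, $F_M$ has no dense part $U$ with $|U|\le 2r$.
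\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=k-9/8$ and $1\le t\le n/k$. A dense part of $t$ clauses lies within a set of $\lfloor\gamma t\rfloor$ variables. The expected number of these parts is at most
\[
\Big(\frac{eM}{t}\Big)^t\Big(\frac{en}{\gamma t}\Big)^{\gamma t}\Big(\frac{\gamma t}{n}\Big)^{kt}=\Big(B\,(t/n)^{1/8}\Big)^t,
\qquad\text{where } B=e^{1+\gamma}A\gamma^{9/8}.
\]
Choose $\varepsilon_0\le1/k$ such that $B\varepsilon_0^{1/8}\le1/2$. For $t\le2r$ the bound is at most $2^{-t}$, which proves the first claim. It is also at most $B(t/n)^{1/8}2^{1-t}$, whose sum over $t$ is $O(n^{-1/8})$.
\end{proof}

The number $r$ keeps this meaning in the rest of the article. A formula is sparse if it has no dense part of at most $2r$ clauses.

\begin{definition}
A set of clauses $Z$ is locally consistent with $G$ if $U\cup Z$ is satisfiable for every part $U$ of $G$ with $|U|\le r$.
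\end{definition}

\subsection{Closing a set of variables}

Local consistency refers to all small parts. In the absence of dense parts, one of them is enough.

\begin{lemma}\label{closure}
Let $1\le s\le r$, and let $G$ be a list of clauses of $k$ literals with no dense part of between $s$ and $2r$ clauses. For every set $X$ of at most $s/8$ variables, $G$ has a part $U$ with $|U|<s$ such that, for $Y=X\cup\var(U)$:
\begin{enumerate}
\item every clause of $G$ over $Y$ is in $U$;
\item every assignment to $Y$ that satisfies $U$ is locally consistent with $G$, and remains so after adding any one literal over a variable not in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be a longest part such that $|U|\le2r$ and $|\var(U)\setminus X|\le(k-5/4)|U|$. The empty part meets both conditions. If $|U|\ge s$, then $|X|\le|U|/8$ and $U$ is dense. Therefore $|U|<s$.

Let $W$ be a nonempty part of at most $r$ clauses, disjoint from $U$. Let $v$ be the number of its variables not in $Y$, and $p$ the number of these that occur exactly once in $W$. Since $U$ is longest and $|U|+|W|\le2r$, it holds that $v>(k-5/4)|W|$. If $|W|=1$, then $p=v\ge2$, which proves the first claim. If $|W|\ge2$, counting occurrences gives $p+2(v-p)\le k|W|$, and so
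\[
p\ge2v-k|W|>(k-5/2)|W|\ge1 .
\]
In both cases $p\ge2$.

An assignment to $Y$ plus one literal is now extended to satisfy $W$, by induction on $|W|$. Since $p\ge2$, some unassigned variable occurs in exactly one clause of $W$. The other clauses are satisfied by induction without using that variable, which is then set to satisfy its clause. This proves the second claim.
\end{proof}

The case $s=1$ and $X=\emptyset$ shows that every single literal is locally consistent with a sparse formula.

\section{Hidden conflicts}\label{sec-hidden}

Local consistency does not imply consistency. The difference between the two is the subject of this section.

\begin{definition}
A set of clauses $Z$ is a hidden conflict of $G$ if it is locally consistent with $G$ but $G\cup Z$ is unsatisfiable. The indicator of this condition is $I(G,Z)$.
\end{definition}

The lifetime $\tau(G)$ is the number of new random clauses that have to be added to $G$ to make it unsatisfiable. It is zero if $G$ is already so. Let $\sigma_L(G)=\Pr[\tau(G)\ge L]$. Removing clauses from $G$ does not decrease $\sigma_L(G)$. For $L\ge1$, the probability of $m\le T-L$ given $F_m$ is $\sigma_L(F_m)$.

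Let $Z_i$ comprise $i$ uniform literals, independent of each other and of the clauses. The following is the central estimate of the article.

\begin{lemma}\label{main}
There are constants $C_0,K>1$ and $\kappa>0$ such that, for all integers $i\ge0$ and $1\le L\le M$,
\[
\sum_{m=0}^M\E\big[I(F_m,Z_i)\,\sigma_L(F_m)\big]\le C_0K^ie^{-\kappa L}.
\]
\end{lemma}

The sum is the expected number of steps $m\le\min\{M,T-L\}$ at which $Z_i$ is a hidden conflict of $F_m$.

The idea is the following. Suppose that a fraction $\beta$ of the literals would create a hidden conflict. A literal does so only through the few clauses that contain its negation. What remains of these clauses has at least two literals, since $k\ge3$, and a random clause of two literals creates a conflict with probability about $\beta^2$. On average, $\beta$ is then at most a constant times $\beta^2$, so its average comes mostly from the times when $\beta$ is large. These times cannot last, because each new clause has a constant probability of ending them.

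\subsection{The quantities involved}

A pair is the disjunction of two independent uniform literals, which may be equal or opposite. Let $Z_{i,j}$ comprise $i$ uniform literals and $j$ pairs, all independent of each other and of the clauses. The parameters are chosen in this order:
\[
\lambda=Ak^3,\quad K=4e^{2\lambda+1},\quad \delta=\frac1{4K},\quad \eta=\frac{\delta^k}2,\quad \theta=\frac\eta{16},
\]
\[
s_0=\min\{r,\lfloor\theta n/k\rfloor\},\qquad J=\lfloor s_0/64\rfloor .
\]
Both $s_0$ and $J$ are linear in $n$. If $i+j\le J$, then $Z_{i,j}$ with one further literal or pair mentions at most $s_0/16$ variables.

A formula is regular if it has no dense part of between $s_0$ and $2r$ clauses and no variable is in more than $s_0/(16k^2)$ of its clauses. The parts of a regular formula are regular. By Lemma~\ref{dense} and~(\ref{degree}), $F_M$ is regular except with negligible probability.

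\begin{lemma}\label{extend}
Let $G$ be regular, and let $Z$ be locally consistent with $G$ and mention at most $s_0/8$ variables. Then $Z\cup\{l\}$ is locally consistent with $G$ for at least one literal $l$ of each clause of $Z$. The same holds for all but a fraction $\theta$ of the $2n$ literals.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{closure} with $s=s_0$ and $X=\var(Z)$. Since $|U|\le r$, some assignment $\alpha$ to $Y$ satisfies $U\cup Z$. The set $Z\cup\{l\}$ is locally consistent for every literal $l$ that $\alpha$ does not falsify. Every clause of $Z$ contains such a literal. The falsified literals number $|Y|\le2ks_0\le2\theta n$.
\end{proof}

The probability $\sigma_L$ may drop abruptly when a clause is added, so it is replaced by a smoother weight. For the given $L$, let
\[
\varphi(0)=0,\qquad \varphi(t)=\min\{1,e^{\theta(t-L)}\}\ \text{ for }t\ge1,\qquad h(G)=\E[\varphi(\tau(G))].
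\]
Then $\sigma_L(G)\le h(G)\le1$, and $h(G)=0$ if $G$ is unsatisfiable. Removing clauses does not decrease $h$.

\begin{definition}
A literal $l$ is a trap for $G$ and $Z$ if $G\cup Z$ is satisfiable and $Z\cup\{l\}$ is a hidden conflict of $G$. The fraction of the $2n$ literals that are traps is $\beta(G,Z)$.
\end{definition}

The proof relates three families of sums.
\begin{align*}
a_{i,j}&=\sum_{m=0}^M\E\big[I(F_m,Z_{i,j})\,h(F_m)\big]\\
u_{i,j}&=\sum_{m=0}^M\E\big[\beta(F_m,Z_{i,j})\,h(F_m)\big]\\
v_{i,j}&=\sum_{m=0}^M\E\big[\one\{\beta(F_m,Z_{i,j})>\delta\}\,h(F_m)\big]
\end{align*}
The next three lemmas bound each in terms of the others. Their negligible terms do not depend on $i$, $j$ or $L$.

\subsection{Adding a literal or a pair}

\begin{lemma}\label{add}
If $i+j\le J$, then
\[
a_{i+1,j}\le a_{i,j}+u_{i,j}\qquad\text{and}\qquad a_{i,j+1}\le a_{i,j}+4\delta u_{i,j}+v_{i,j}+\negl .
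\]
\end{lemma}

\begin{proof}
Fix $G=F_m$ and $Z=Z_{i,j}$, and let $\beta=\beta(G,Z)$. If $Z\cup\{l\}$ is a hidden conflict, then either $Z$ is one or $l$ is a trap. This proves the first inequality.

For the second, let $G$ be regular, and suppose that $Z\cup\{l\vee l'\}$ is a hidden conflict while $Z$ is not. Then $G\cup Z$ is satisfiable, but is inconsistent with $l$ and with $l'$. By the first claim of Lemma~\ref{extend}, applied to $Z\cup\{l\vee l'\}$, one of these two literals is a trap. The other is either a trap or one of the exceptions in the second claim, applied to $Z$. The probability of such a pair is at most $2\beta(\beta+\theta)$. This is at most $4\delta\beta$ when $\beta\le\delta$. When $\beta>\delta$, the probability is at most one. The inequality follows by multiplying by $h(G)$, averaging and summing over $m$. The formulae that are not regular contribute a negligible amount.
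\end{proof}

\subsection{Removing the clauses of a literal}

A trap is turned into a hidden conflict of a slightly smaller formula. This step is where the clauses need a third literal.

\begin{lemma}\label{remove}
If $i+j\le J$, then
\[
u_{i,j}\le\sum_{d\ge0}\sum_{f=0}^{j}\frac{\lambda^d}{d!}\,\frac{(j/n)^f}{f!}\;a_{i+f,\;j-f+d}+\negl .
\]
\end{lemma}

\begin{proof}
Fix $m\le M$ and a literal $l$. Suppose that $F_m$ is regular and that $l$ is a trap for $F_m$ and $Z=Z_{i,j}$. Let $d$ clauses of $F_m$ and $f$ pairs of $Z$ contain $\neg l$. None of the $i$ single literals of $Z$ is $\neg l$, since $Z\cup\{l\}$ is satisfiable.

Apply Lemma~\ref{closure} with $s=s_0$ to the variables of $Z$, of $l$ and of these $d$ clauses, which by regularity are at most $s_0/8$. The part $U$ contains the $d$ clauses. Since $Z\cup\{l\}$ is locally consistent, some assignment $\alpha$ to $Y$ satisfies $U\cup Z\cup\{l\}$.

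Let $G'$ be $F_m$ without the $d$ clauses. Let $Z'$ result from two changes to $Z$:
\begin{itemize}
\item each of the $f$ pairs is replaced by its other literal, which is true in $\alpha$;
\item for each of the $d$ clauses, a disjunction of two of its literals is added; they are selected so that neither is $\neg l$ and at least one is true in $\alpha$.
\end{itemize}

The set $Z'$ is a hidden conflict of $G'$. It is locally consistent with $G'$ because $\alpha$ is, and $\alpha$ satisfies $Z'$. If $G'\cup Z'$ had a model, making $l$ true would leave it a model, since $\neg l$ occurs nowhere in $G'\cup Z'$. That model would satisfy $F_m\cup Z\cup\{l\}$, which is unsatisfiable. Moreover, $h(F_m)\le h(G')$.

A union bound is now taken over the descriptions of this construction. A description gives the indices of $d$ clauses and three distinct positions in each, one for $\neg l$ and two for the selected literals. It also gives the indices of $f$ pairs and the position of $\neg l$ in each. For given $d$ and $f$ there are at most $\binom md k^{3d}\binom jf2^f$ descriptions. Each defines $G'$ and $Z'$ for all values of $F_m$ and $Z$. What has been proved is
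\[
\one\{F_m\text{ regular, }l\text{ a trap}\}\,h(F_m)\le\sum_{\text{descriptions}}\one\{\neg l\text{ is in the stated positions}\}\,I(G',Z')\,h(G').
\]

Fix a description. The right-hand side puts no condition on where else $\neg l$ occurs, so $G'$ is distributed as $F_{m-d}$ and is independent of everything else. The three positions of a stated clause hold $\neg l$ and two given literals with probability at most
\[
\frac1{8n(n-1)(n-2)}\le\frac1n\cdot\frac1{(2n)^2}.
\]
This is $1/n$ times the probability that a pair consists of those two literals. Similarly, a stated pair holds $\neg l$ and a given literal with $1/(2n)$ times the probability of drawing that literal. The expectation of the term is therefore at most
\[
n^{-d}(2n)^{-f}\;\E\big[I(F_{m-d},Z_{i+f,\,j-f+d})\,h(F_{m-d})\big].
\]
Finally, $\binom md(k^3/n)^d\le\lambda^d/d!$ and $\binom jfn^{-f}\le(j/n)^f/f!$. Averaging over $l$ and summing over $m$ proves the claim.
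\end{proof}

\subsection{Adding a clause}

When traps are many, the next clause is likely to turn $Z$ into a hidden conflict. Once created, a hidden conflict loses its weight slowly. The steps with many traps therefore weigh little compared to the steps with a hidden conflict.

\begin{lemma}\label{step}
If $i+j\le J$, then $v_{i,j}\le\frac14a_{i,j}+\frac2\eta\varphi(1)+\negl$.
\end{lemma}

\begin{proof}
Adding a random clause $c$ to $G$ uses up one step of its lifetime, if this is positive. Since $\varphi(t-1)\ge(1-\theta)\varphi(t)$ for $t\ge2$,
\[
\E[h(G\cup\{c\})]\ge(1-\theta)h(G)-\varphi(1)\Pr[\tau(G)=1].
\]
Let $\mathcal C$ be a set of clauses of probability at least $p$. The clauses not in $\mathcal C$ contribute at most $(1-p)h(G)$ to this expectation, because $h(G\cup\{c\})\le h(G)$. Hence
\begin{equation}\label{smooth}
\E\big[\one\{c\in\mathcal C\}\,h(G\cup\{c\})\big]\ge(p-\theta)h(G)-\varphi(1)\Pr[\tau(G)=1].
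\end{equation}

Fix a regular $G=F_m$ and $Z=Z_{i,j}$. If a clause $c$ contains a literal $l$ such that $Z\cup\{l\}$ is locally consistent with $G$, then $Z$ is locally consistent with $G\cup\{c\}$. This gives two disjoint cases in which $Z$ is likely to be a hidden conflict of $F_{m+1}$.

\begin{enumerate}
\item The set $Z$ is already a hidden conflict of $G$. The first literal of $c_{m+1}$ is uniform. By Lemma~\ref{extend}, $Z$ remains a hidden conflict with probability at least $1-\theta$.

\item The fraction $\beta(G,Z)$ exceeds $\delta$. The traps are over distinct variables, since $G\cup Z$ is satisfiable. The clause $c_{m+1}$ is made only of traps with probability at least $\binom{\lceil2\delta n\rceil}{k}/\big(2^k\binom nk\big)\ge\eta$. If so, $Z$ is a hidden conflict of $F_{m+1}$.
\end{enumerate}

Let $p_m=\E[I(F_m,Z)h(F_m)]$. Apply~(\ref{smooth}) in the two cases, use $\eta-\theta\ge\eta/2$, and average over $F_m$ and $Z$. For $m\le M$ this gives
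\[
p_{m+1}\ge(1-2\theta)p_m+\frac\eta2\,\E\big[\one\{\beta(F_m,Z)>\delta\}\,h(F_m)\big]-\varphi(1)\Pr[T=m+1]-\negl .
\]
Sum over $m$ from $0$ to $M$. The term $p_{M+1}$ is negligible by~(\ref{upper}), so $\frac\eta2v_{i,j}\le2\theta a_{i,j}+\varphi(1)+\negl$. Since $4\theta/\eta=1/4$, this is the claim.
\end{proof}

\subsection{Combining the inequalities}

\begin{proof}[Proof of Lemma~\ref{main}]
Let $S$ be the supremum of $a_{i,j}/(K^i2^j)$ over all $i,j\ge0$. It is finite because $a_{i,j}\le M+1$. For the same reason, the ratio is negligible when $i+j>J$. It is zero when $i=j=0$, since $h$ vanishes on unsatisfiable formulae.

Let $i+j\le J$. Since $Kj\le n$, Lemma~\ref{remove} gives
\[
u_{i,j}\le SK^i2^j\,e^{2\lambda}e^{Kj/(2n)}+\negl\le\frac K4\,SK^i2^j+\negl .
\]
Substituting this bound and Lemma~\ref{step} in Lemma~\ref{add} gives
\begin{align*}
a_{i+1,j}&\le\Big(1+\frac K4\Big)SK^i2^j+\negl\ \le\ \frac34\,SK^{i+1}2^j+\negl,\\
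a_{i,j+1}&\le\Big(1+\frac14+\frac14\Big)SK^i2^j+\frac2\eta\varphi(1)+\negl\ =\ \frac34\,SK^i2^{j+1}+\frac2\eta\varphi(1)+\negl .
\end{align*}
All ratios have now been bounded, and $S\le\frac34S+\frac2\eta\varphi(1)+\negl$. Therefore
\[
S\le\frac8\eta e^{\theta(1-L)}+\negl .
\]
Since $L\le An$, this is at most $C_0e^{-\kappa L}$ for suitable constants. The sum in the statement is at most $a_{i,0}\le SK^i$.
\end{proof}

\section{Consequences and minimality}\label{sec-min}

\subsection{The consequences over a set of variables}

Lemma~\ref{main} is about random literals. Its bound is small enough to cover every choice of them.

\begin{theorem}\label{local}
For every $k\ge3$ there is a constant $C$ such that the following holds with high probability. For every set $X$ of $w\ge1$ variables and every $0\le m\le T-Cw\ln(en/w)$, some part of $F_m$ of fewer than $8w$ clauses has the same consequences over $X$ as $F_m$.
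\end{theorem}

\begin{proof}
Choose $C\ge32A/\varepsilon_0$ such that $\kappa C\ge2+\ln(2K)$. Let $L_w=\lceil Cw\ln(en/w)\rceil$. Since $T\le M$ with high probability, only the values of $w$ with $L_w\le M$ matter. They satisfy $8w\le r$.

Consider the steps $m\le\min\{M,T-L_w\}$ and the assignments to $w$ variables that are hidden conflicts of $F_m$. A given assignment equals $Z_w$ with probability $w!/(2n)^w$. By Lemma~\ref{main}, the expected number of such combinations of a step and an assignment is at most
\[
\frac{(2n)^w}{w!}\,C_0K^we^{-\kappa L_w}\le C_0\Big(2K\,\frac{en}w\Big)^w\Big(\frac{en}w\Big)^{-\kappa Cw}\le C_0\Big(\frac w{en}\Big)^w\le C_0\,\frac wn\,e^{-w}.
\]
The sum over $w$ is $O(1/n)$. With high probability there is no such combination, and $F_M$ is sparse.

Given $X$ and $m$, take the part $U$ of $F_m$ provided by Lemma~\ref{closure} with $s=8w$. An assignment to $X$ that is consistent with $U$ is locally consistent with $F_m$. It is not a hidden conflict, so it is consistent with $F_m$. The converse holds because $U$ is a part of $F_m$. Two formulae that are consistent with the same assignments to $X$ have the same consequences over $X$.
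\end{proof}

In terms of forgetting~\cite{ghosts}, forgetting all variables except $X$ gives the same result from $F_m$ and from the small part.

Let $\rho_k$ be the limit in probability of $T/n$~\cite{carenini,openai}. If $m\le\rho n$ for a fixed $\rho<\rho_k$, then $T-m\ge(\rho_k-\rho)n/2$ with high probability. The theorem then applies to all sets of at most $\varepsilon n$ variables, for some $\varepsilon>0$ that depends on $k$ and $\rho$.

\subsection{Superirredundancy of all clauses}

A clause is proved free by selecting a literal in each clause that shares a variable with it. These literals are few on average and almost uniform, so Lemma~\ref{main} applies to them.

Let $\mathcal G$ be the event that $T\le M$ and $F_M$ is both sparse and regular. It has high probability.

\begin{lemma}\label{count}
There is a constant $C_1$ such that, for every $L\ge1$, the number $R_L$ of clauses of $F_{T-L}$ that are not free satisfies $\E[R_L\one_{\mathcal G}]\le C_1ne^{-\kappa L}$.
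\end{lemma}

\begin{proof}
The claim is trivial for $L>M$. Let $F_m$ be sparse and regular, let $c$ be one of its clauses, and let $V=\var(c)$. The neighbors of $c$ are the other clauses that contain a variable of $V$.

\medskip
\emph{Small parts can be satisfied without $V$.} Let $W$ be a nonempty part of at most $r$ clauses that does not include $c$. Some variable not in $V$ occurs exactly once in $W$. To see this, note that a part of $t$ clauses that is not dense has more than $(k-9/4)t$ variables occurring once, by the count in the proof of Lemma~\ref{closure}. There are three cases.
\begin{itemize}
\item If $W$ contains no variable of $V$, this count applies to $W$ itself.
\item If $|W|=1$, then $W\cup\{c\}$ has more than $2k-9/4>k$ variables.
\item Otherwise, more than $3(k-9/4)>k-1$ variables occur once in $W\cup\{c\}$. At most $k-1$ of them are in $V$, since $W$ contains a variable of $V$.
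\end{itemize}
By induction on $|W|$, some assignment to variables not in $V$ satisfies $W$.

\medskip
\emph{A clause that is not free gives a hidden conflict.} Apply Lemma~\ref{closure} with $s=s_0$ to the variables of $c$ and of its neighbors, which by regularity are at most $s_0/16$. The part $U$ contains $c$ and its neighbors. By the previous point, some assignment $\alpha$ to $Y$ satisfies $c$, and satisfies every other clause of $U$ by a literal whose variable is not in $V$. Select such a literal in each neighbor. Let $Z$ comprise the selected literals, and let $G'$ be $F_m$ without $c$ and its neighbors.

Since $Z\subseteq\alpha$, the set $Z$ is locally consistent with $G'$. No variable of $V$ occurs in $G'\cup Z$, so a model of $G'\cup Z$ would show $c$ free. If $c$ is not free, $Z$ is therefore a hidden conflict of $G'$.

\medskip
\emph{Counting.} Given $F_m$, the probability of $m\le T-L$ is $\sigma_L(F_m)\le\sigma_L(G')$. Take a union bound as in Lemma~\ref{remove}. A description now gives the index of $c$, the indices of $d$ neighbors, and two distinct positions in each neighbor. The first position holds a variable of $V$ and the second the selected literal. There are at most $M\binom Mdk^{2d}$ descriptions with $d$ neighbors. Given $c$, the two positions hold a variable of $V$ and a given literal with probability at most
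\[
\frac kn\cdot\frac1{2(n-1)}\le\frac{2k}n\cdot\frac1{2n}.
\]
The remaining $m-1-d$ clauses are independent random clauses. Counting the clauses that are not free at all steps $m\le T-L$ can only increase $R_L$. By Lemma~\ref{main},
\[
\E[R_L\one_{\mathcal G}]\le M\sum_{d\ge0}\frac{(2\lambda)^d}{d!}\sum_{m=0}^M\E\big[I(F_m,Z_d)\,\sigma_L(F_m)\big]\le MC_0e^{2\lambda K}e^{-\kappa L}.\qedhere
\]
\end{proof}

\begin{theorem}\label{minimal}
For every $k\ge3$ there is a constant $C$ such that the following holds with high probability. For every $m\le T-C\ln n$, all clauses of $F_m$ are free and therefore superirredundant, and $F_m$ is the only minimal formula equivalent to $F_m$.
\end{theorem}

\begin{proof}
Let $C=2/\kappa$ and $L=\lceil C\ln n\rceil$. By Lemma~\ref{count}, the probability that $\mathcal G$ holds and some clause of $F_{T-L}$ is not free is at most $C_1/n$. A free clause remains free when other clauses are removed, which covers the earlier steps. Lemma~\ref{free} gives the rest.
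\end{proof}

\subsection{A fixed number of clauses}

Random formulae are usually generated with a number of clauses chosen in advance. That number is unlikely to fall within the last $C\ln n$ steps, because $T$ fluctuates much more.

\begin{property}[Wilson~\cite{wilson}]\label{window}
Fix $k\ge3$ and $1>p>p'>0$. If $F_m$ is satisfiable with probability at least $p$ and $F_{m'}$ with probability at most $p'$, then $m'-m=\Omega(\sqrt n)$.
\end{property}

\begin{corollary}\label{fixed}
For every $k\ge3$ and every sequence $m=m(n)$, with high probability either $F_m$ is unsatisfiable, or all its clauses are free and it is the only minimal formula of its function.
\end{corollary}

\begin{proof}
By Theorem~\ref{minimal}, it suffices to show that $\Pr[m<T\le m+\lceil C\ln n\rceil]$ tends to zero. Suppose it is at least $4/q$ for an integer $q$ and infinitely many $n$. For these $n$, the probability of satisfiability crosses an interval $[t/q,(t+1)/q]$ with $1\le t\le q-2$ within $O(\ln n)$ steps. Some $t$ occurs infinitely often, contradicting Property~\ref{window}.
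\end{proof}

Uniqueness means that the models of the formula determine its clauses. This rules out compression in any language, including circuits and formulae with auxiliary variables. There are $N=2^k\binom nk$ clauses when the order of literals is disregarded, so $\lceil\log_2\binom Nm\rceil$ bits are enough to specify $m$ of them.

\begin{corollary}\label{bits}
Let $k\ge3$ and $m=m(n)\le N$. For each $n$, fix any map from bit strings to Boolean functions. The probability that $F_m$ is satisfiable and its function is the image of a string of at most $\log_2\binom Nm-t$ bits is at most $2^{1-t}+o(1)$.
\end{corollary}

\begin{proof}
There are at most $2^{1-t}\binom Nm$ such strings. By Lemma~\ref{free}, the function of each is represented by at most one set of $m$ clauses that are all free. That set is drawn with probability $m!/N^m\le1/\binom Nm$. The other satisfiable formulae have total probability $o(1)$ by Corollary~\ref{fixed}.
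\end{proof}

The assumption $k\ge3$ cannot be dropped.

\begin{counterexample}
For $k=2$ and $m=\lfloor n/2\rfloor$, the probability that $F_m$ is satisfiable but not minimal is bounded away from zero.
\end{counterexample}

\begin{proof}
The formula is satisfiable with high probability~\cite{reed}. By the birthday estimate, two of its clauses have the same variables with probability tending to $1-e^{-1/4}$. With probability $1/2$, the first two such clauses differ in exactly one sign. They can then be replaced by their common literal.
\end{proof}

\section{The last clauses}\label{sec-last}

Theorem~\ref{minimal} excludes the last steps. This is necessary, because in these steps the formula entails literals.

\begin{lemma}\label{save}
If a satisfiable formula with $k$ literals in each clause entails $b$ literals, its size can be reduced by $(k-1)b$.
\end{lemma}

\begin{proof}
Fix a model. Each entailed literal is the only true literal of some clause, as otherwise making it false would give another model. These $b$ clauses are distinct. Replacing each by its entailed literal preserves equivalence.
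\end{proof}

\begin{theorem}\label{last}
For every $k\ge3$ there is a constant $C$ such that, for every $\varepsilon>0$, the formula $F_{T-1}$ entails at least $\varepsilon n$ literals with probability at least $1-C\varepsilon^{k-1}-o(1)$.
\end{theorem}

\begin{proof}
Let $b_m$ be the number of literals entailed by $F_m$ if this formula is sparse and satisfiable, and zero otherwise. The negation of each of these literals is a hidden conflict, since single literals are locally consistent with a sparse formula. Lemma~\ref{main} with $i=L=1$ gives $\sum_{m\le M}\E[b_m/(2n)]\le C_0K$.

A clause makes a satisfiable formula unsatisfiable only if the negations of all its literals are entailed. For a sparse $F_m$ this has probability at most $(b_m/2n)^k$. The probability that $\mathcal G$ holds and $b_{T-1}<\varepsilon n$ is therefore at most
\[
\sum_{m\le M}\E\Big[\one\{b_m<\varepsilon n\}\Big(\frac{b_m}{2n}\Big)^k\Big]\le C_0K\varepsilon^{k-1}.\qedhere
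\]
\end{proof}

One step before the end, minimization thus saves a linear number of literals. By Lemma~\ref{count} and Markov's inequality, $L$ steps before the end it saves at most $kne^{-\kappa L/2}$, with probability at least $1-C_1e^{-\kappa L/2}-o(1)$. Almost all the compression becomes possible within a bounded number of steps. The first saving comes earlier.

\begin{theorem}\label{tight}
Let $k\ge3$ and let $L=L(n)$ be an integer with $1\le L=o(\ln n/\ln\ln n)$. With high probability $F_{T-L}$ entails a literal, and none of $F_{T-L},\ldots,F_T$ is minimal.
\end{theorem}

The entailed literal is one that occurs in about $\ln n/(4\ln\ln n)$ clauses while its negation does not occur. Making it false shortens all these clauses, which is more than a formula so close to its end can bear. The details are in the appendix.

\section{Conclusions}\label{sec-concl}

Superirredundancy is in general only a sufficient condition for belonging to all minimal formulae. On uniform random formulae with $k\ge3$, it proves minimality with high probability at all steps but the last $O(\log n)$, and minimality really fails for almost that many steps. The proof never exhibits a model. It assumes that the formula survives some further clauses and shows that it then also survives a few locally consistent literals. This is why it does not need the value of the threshold.

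The results have three limits. The constants are very large, so the bounds say nothing about formulae of practical size. The assignments that show the clauses free are proved to exist, but no efficient way to find them is given. A factor of about $\ln\ln n$ separates Theorem~\ref{minimal} from Theorem~\ref{tight}, and the exact order of the number of compressible steps is left open.

Another open question concerns auxiliary variables. Corollary~\ref{bits} shows that they cannot reduce the number of bits needed to describe a satisfiable random formula. It does not settle whether they can reduce its number of literal occurrences by a constant fraction.

\appendix
\section*{Complete proof of Theorem~\ref{tight}}

By Lemma~\ref{save}, it suffices to prove that $F_{T-L}$ entails a literal with high probability. The first three steps show that, whenever $d/L$ tends to infinity, $d$ new random clauses make $F_{T-L}$ unsatisfiable with high probability. The fourth finds such clauses inside the formula.

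Call a formula tame if it is sparse and no variable is in more than $\ln n$ of its clauses. By Lemma~\ref{dense} and~(\ref{degree}), $F_M$ is tame with high probability. Let $Z=Z_{2L}$.

\medskip
\noindent\textbf{Local conflicts are rare.}
Let $G$ be tame, and suppose $Z$ is not locally consistent with it. Lemma~\ref{closure} with $X=\var(Z)$ and $s=16L$ gives a part $U$ of fewer than $16L$ clauses such that $U\cup Z$ is unsatisfiable. A minimally unsatisfiable subset of $U\cup Z$ is connected through shared variables. It contains at least two literals of $Z$, because single literals are locally consistent with $G$. The variables of these two literals are thus equal or linked by a chain of fewer than $16L$ clauses.

At most $(k\ln n)^{16L}=n^{o(1)}$ variables are reached in this way from a given one. The probability that $Z$ is not locally consistent with $G$ is therefore at most $4L^2n^{-1+o(1)}\le n^{-1/2}$.

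\medskip
\noindent\textbf{Clauses and literals.}
Let $x(G)=\Pr[\tau(G)\le2L]$, and let $y(G)$ be the probability that $Z$ is a hidden conflict of $G$. Write $2L$ random clauses as the rows of an array with $k$ columns. If they make $G$ unsatisfiable, so does each column, since the literals of a column entail all rows. The array is distributed as an array of independent literals conditioned on each row having distinct variables. That condition has probability at least $1/2$. For tame $G$, this gives
\[
x(G)\le2\big(y(G)+n^{-1/2}\big)^k\le2^ky(G)^k+2^kn^{-3/2}.
\]
Let $0<\xi<1$. Since $\min\{z,\xi\}\le z^{1/k}\xi^{1-1/k}$ for $z\ge0$, every tame $G$ with $x(G)<\xi$ satisfies
\begin{equation}\label{xy}
x(G)\le2\xi^{2/3}y(G)+2^kn^{-3/2}.
\end{equation}

\medskip
\noindent\textbf{The formula $F_{T-L}$ is easily made unsatisfiable.}
Let $L'=\lceil2L\ln K/\kappa\rceil$. Consider the steps $m<T$ with $m\le M$ at which $Z$ is a hidden conflict. At most $L'$ of them exceed $T-L'$. By Lemma~\ref{main}, the others number at most $C_0$ on average. Hence
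\begin{equation}\label{sumy}
\sum_{m=0}^M\E\big[\one\{m<T\}\,y(F_m)\big]=O(L).
\end{equation}

Call a step $m\le M$ unlucky if $F_m$ is tame and satisfiable, $x(F_m)<\xi$, and yet $F_{m+2L}$ is unsatisfiable. Given $F_m$, the last condition has probability $x(F_m)$. By~(\ref{xy}) and~(\ref{sumy}), the expected number of unlucky steps is $O(\xi^{2/3}L+n^{-1/2})$.

Suppose that $F_M$ is tame, $2L\le T\le M$ and $x(F_{T-L})<\xi$. Since $x(F_m)$ does not decrease with $m$, all steps from $T-2L$ to $T-L$ are unlucky. By Markov's inequality,
\[
\Pr[x(F_{T-L})<\xi]=O(\xi^{2/3})+o(1).
\]
If instead $x(F_{T-L})\ge\xi$, split $d$ new random clauses into groups of $2L$. The probability that $F_{T-L}$ is consistent with every group is at most $(1-\xi)^{\lfloor d/(2L)\rfloor}$. When $d/L$ tends to infinity and $\xi=\sqrt{L/d}$, both probabilities tend to zero.

\medskip
\noindent\textbf{Literals with many occurrences.}
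Let $d=\lfloor\ln n/(4\ln\ln n)\rfloor$, so that $d/L$ tends to infinity. Call a literal $l$ heavy if exactly $d$ clauses of $F_M$ contain it, all of them are among the first $\lfloor n/2\rfloor$, and no clause of $F_M$ contains $\neg l$. This has probability
\[
\binom{\lfloor n/2\rfloor}{d}\Big(\frac k{2n}\Big)^d\Big(1-\frac kn\Big)^{M-d}=\Omega\big((2d)^{-d}\big)=\Omega(n^{-1/4}).
\]
The number $H$ of heavy literals has expectation $\Omega(n^{3/4})$. Changing one clause changes $H$ by at most $4k$, so its variance is $O(n)$ by the Efron--Stein inequality. Therefore $H\ge\E[H]/2$ with high probability.

Condition on a given literal $l$ being heavy. The $M-d$ clauses without $l$ are independent random clauses over the other $n-1$ variables. Continue them to an infinite sequence, with formulae $F'_m$ and first unsatisfiable step $T'$. Deleting $l$ from the other $d$ clauses leaves $d$ uniform clauses of $k-1$ literals over the same variables, independent of each other and of that sequence.

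Each of these shortened clauses can be extended by a random literal to a random clause of $k$ literals, which it entails. By the previous step, applied to $n-1$ variables, with high probability they make $F'_{T'-L}$ unsatisfiable. Also with high probability, $n/2+L\le T'\le M-d$. Since $\neg l$ does not occur in $F_M$, it then holds that $T=T'+d$, and $F_{T-L}$ consists of $F'_{T'-L}$ and the $d$ clauses containing $l$. This formula entails $l$.

The expected number of heavy literals not entailed by $F_{T-L}$ is thus $o(\E[H])$. With high probability they are fewer than $\E[H]/2$, and some heavy literal is entailed.\qed

\end{document}
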